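# Confidence bounds on the average treatment effect with unobserved confounding and an arbitrary outcome model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Rosenbaum's model of unobserved confounding, Yadlowsky, Namkoong, Basu, Duchi and Tian bound the average treatment effect by averages of conditional expectiles. Their estimator is asymptotically normal when the expectile, the propensity score and a normalizing function are all estimated at rate $o_P(n^{-1/4})$. We keep their score and Wald interval, but obtain the weights in the score from a tilted balancing equation. The true weight function then only has to be *approximable* to accuracy $o(n^{-1/4})$, by a dictionary of effective dimension nearly $n$. If the sensitivity parameter $\Gamma$ exceeds one and the outcome density is bounded below near the expectile, this is the only rate condition needed for coverage. The expectile may be arbitrarily rough and its estimate inconsistent. In $d$ dimensions, coverage thus requires Hölder smoothness above $d/4$ for one function, rather than above $d/2$ for three, under every covariate distribution. We show that these conditions are sharp, and that no procedure has the same guarantees when $\Gamma=1$.

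## 1 Introduction

Suppose we observe $n$ i.i.d. copies of $V=(X,Y,Z)$, where $X\in\mathcal X$ collects covariates, $Z\in\{0,1\}$ is a treatment, and $Y=Y(Z)$ is the realized potential outcome. The target is the average treatment effect (ATE) $\tau=\mathbb E[Y(1)-Y(0)]$. Treatment is independent of the potential outcomes given $X$ and an unobserved $U$, whose influence is limited as in Rosenbaum [2].

**Definition 1.** Selection bias is at most $\Gamma\ge1$ if, given $X$, the odds of treatment at any two values of $U$ differ by a factor of at most $\Gamma$.

Let $e(x)=P(Z=1\mid X=x)$, and let $F_x$ be the distribution function of $Y$ given $X=x$, $Z=1$. Put $\psi_t(y)=(y-t)_+-\Gamma(t-y)_+$, and let the expectile $\theta(x)$ be the root of $t\mapsto\int\psi_t\,dF_x$. Yadlowsky et al. [1] show that the best lower bound on $\mathbb E[Y(1)]$ is
$$\mu=\mathbb E[ZY+(1-Z)\theta(X)].$$
They estimate it with the orthogonal score
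$$T(V;\theta,\omega)=ZY+(1-Z)\theta(X)+Z\,\omega(X)\,\psi_{\theta(X)}(Y),\tag{1}$$
whose weight function is
$$\omega=\frac{1-e}{e\,\nu},\qquad \nu(x)=1+(\Gamma-1)F_x(\theta(x)).$$

Their main theorem [1, Theorem 3.2] gives a normal limit when $\theta$, $e$ and $\nu$ are each estimated with $L^2$ error $o_P(n^{-1/4})$. Over Hölder classes this calls for smoothness above $d/2$ in all three. They also point out that the estimator is not doubly robust: a wrong outcome model $\theta$ biases it even when $e$ and $\nu$ are correct.

### 1.1 Bounding treatment effects with a wrong outcome model

A lower confidence limit tolerates bias of one sign, and we choose the weights in (1) to produce that sign. Let $\delta$ be the $L^2$ error of the estimate of $\theta$. Let $\varepsilon$ be the error in approximating $\omega$ by an initial estimate plus a combination of dictionary functions. It never exceeds the error of the initial estimate, and it can be far below any attainable estimation error.

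Our first main result (Theorem 3.1) includes the following improvements.

| Conclusion | Condition on $\theta$ | Condition on the weights |
|---|---|---|
| Normal limit and coverage, [1] | $\delta=o_P(n^{-1/4})$ | $e,\nu$ estimated at $o_P(n^{-1/4})$ |
| Normal limit, here | $\delta=o_P(n^{-1/4})$ | $\varepsilon=o_P(n^{-1/4})$ |
| Coverage, here | bounded error only | $\varepsilon=o_P(n^{-1/4})$ |

Both new rows assume bounded conditional second moments. The last also assumes that $\Gamma>1$ and that the outcome density is bounded below near $\theta$. In that case the bias is at most $C\delta\varepsilon-c\delta^2$, which is at most a multiple of $\varepsilon^2$ whatever the value of $\delta$.

Our second main result (Theorem 3.2) shows that our coverage condition is necessary, as is the Hölder threshold $d/4$ it yields. It also shows that the gain is particular to sensitivity analysis. When $\Gamma=1$, the same guarantee requires $\varepsilon=o(n^{-1/2})$, and over arbitrary covariate distributions it requires smoothness above $d/3$.

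### 1.2 Related work

Later work in Rosenbaum's model carries the score (1) to calibrated sensitivity parameters [3], continuous treatments [4] and incremental effects [5]. The remainder bound in [4] is the error in $\theta$ times the sum of the errors in $\theta$, $e$ and $\nu$. Making such a remainder $o_P(n^{-1/2})$ still requires $\delta=o_P(n^{-1/4})$.

In the marginal sensitivity model, Dorn, Guo and Kallus [6] and Tan [7] show that a wrong quantile model gives a conservative bound. Ji, Lei and Spector [8] use duality similarly for other partially identified effects, and exploit the fact that a large conservative bias can dominate other errors. We borrow these ideas. The obstacle in Rosenbaum's model is that $\omega$ depends on $\theta$, and weights fitted to a wrong $\theta$ give a bias of the *unsafe* sign (Section 2.1).

Replacing estimation error by approximation error is the aim of higher-order influence functions and double cross-fitting [9–11], which are the origin of the threshold $d/4$ for doubly robust functionals. Recent black-box versions include [12, 13]. Their remainders involve a product of two approximation errors. Chernozhukov and Shi [14] treat nonlinear functionals of a regression, with one-sided intervals for convex or concave targets and bias-aware intervals under specified error budgets. Our bound is neither convex nor concave in the distribution, and our interval uses no error budget.

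Without its tilt, our balancing equation is Riesz regression [15]. The tilt subtracts a projected squared residual of the kind studied in [16], and acts like the quadratic term of an augmented Lagrangian. We solve the equation by a stochastic Neumann iteration, as in [11, 17]. The lower bounds adapt mixtures from [18, 19] and the heavy and light atoms used in distribution testing [20].

**Notation.** We write $\|\cdot\|$ for the $L^2(P)$ norm, $|\cdot|$ for the Euclidean norm, $\mathbb P_n$ for the sample mean, and $z_a=\Phi^{-1}(a)$. The parameter $\Gamma$ is fixed. The law $P$ may vary with $n$ provided the constants in the assumptions do not, so our limit statements are uniform. Positive constants $c,C$ never depend on $n$, on $P$, or on the tilt $\lambda$ introduced below.

## 2 Bounds on the Bias of the Orthogonal Score

In this section we fix estimates $\hat\theta$ and $\hat\omega$ and a bounded dictionary $u:\mathcal X\to\mathbb R^p$. The choice $\hat\omega=0$ is allowed. Define
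$$\delta=\|\hat\theta-\theta\|,\qquad \varepsilon^2=\min_{\beta\in\mathbb R^p}\left\{\|\omega-\hat\omega-u^\top\beta\|^2+|\beta|^2\right\}.\tag{2}$$

**Assumption 1.** There are constants $\underline e>0$, $q>2$ and $B,M<\infty$ such that:

- (a) $\underline e\le e\le1-\underline e$;
- (b) $\mathbb E[Z|Y|^q]\le M$ and $\mathbb E[(Y-\theta(X))^2\mid X,Z=1]\le M$;
- (c) each $F_x$ has a density bounded by $B$;
- (d) $|\hat\theta-\theta|\le M$ and $|\hat\omega|\le M$.

These are the regularity conditions of [1, Theorem 3.2], together with the conditional second moment bound that [1] imposes for its sieve estimator of $\theta$. When $\theta$ is bounded, clipping the estimates ensures (d). The next assumption is used only for coverage under a poor $\hat\theta$.

**Assumption 2.** We have $\Gamma>1$, and for some $\kappa>0$ the density of each $F_x$ is at least $\kappa$ on $[\theta(x)-\kappa,\theta(x)+\kappa]$.

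### 2.1 An exact expression for the bias

Let $w_x(t)=1+(\Gamma-1)F_x(t)$, so that $\frac{d}{dt}\int\psi_t\,dF_x=-w_x(t)$. Set
$$\nu^*(x)=w_x(\hat\theta(x)),\qquad \omega^*=\frac{1-e}{e\,\nu^*},\qquad h(x)=-\frac1{\nu^*(x)}\int_{\theta(x)}^{\hat\theta(x)}w_x(t)\,dt .$$
Then $|h|\le\Gamma|\hat\theta-\theta|$. With $W=Z[1+(\Gamma-1)\mathbf 1\{Y\le\hat\theta(X)\}]$, define the inner product
$$\langle f,g\rangle=\mathbb E[Wf(X)g(X)]=\mathbb E[e\nu^*fg].$$
Its norm satisfies $\underline e\|f\|^2\le\|f\|_W^2\le\Gamma\|f\|^2$. Conditioning on $X$ gives
$$\mathbb E[(1-Z)f(X)]=\langle\omega^*,f\rangle,\qquad \mathbb E[Z\psi_{\hat\theta(X)}(Y)f(X)]=\langle h,f\rangle .\tag{3}$$
Finally, let
$$\lambda_0=\frac{(\Gamma-1)B}{\underline e},\qquad S=\mathbb E\left[e(X)\omega(X)\int_{\theta(X)}^{\hat\theta(X)}\{w_X(t)-\nu(X)\}\,dt\right].$$

**Lemma 2.1.** *Under Assumption 1, every square-integrable $f$ satisfies*
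$$\mathbb E[T(V;\hat\theta,f)]-\mu=\langle h,f-\omega\rangle-S .\tag{4}$$
*Moreover, $0\le S\le C\delta^2$ and $\|\omega^*-\omega\|_W^2\le2\lambda_0S$. If Assumption 2 also holds, then $S\ge c\delta^2$.*

*Proof.* Put $\Delta=\hat\theta-\theta$. By (3), the left side of (4) is $\mathbb E[(1-e)\Delta]+\langle h,f\rangle$. Since $1-e=e\omega\nu$, we have $\mathbb E[(1-e)\Delta]+\langle h,\omega\rangle=-S$. This proves (4).

Let $D(x)$ be the inner integral in $S$. The function $w_x$ is nondecreasing, equals $\nu$ at $\theta$, and is $\Lambda$-Lipschitz with $\Lambda=(\Gamma-1)B$. Hence $0\le D\le\Lambda\Delta^2/2$.

Between $\theta$ and $\hat\theta$ we have $|w_x(t)-\nu|\ge(|\nu^*-\nu|-\Lambda|t-\hat\theta|)_+$. Also $|\nu^*-\nu|\le\Lambda|\Delta|$. Integrating gives $(\nu^*-\nu)^2\le2\Lambda D$. As $\omega\le1/\underline e$ and $\nu^*\ge1$,
$$\|\omega^*-\omega\|_W^2=\mathbb E\left[e\omega^2(\nu^*-\nu)^2/\nu^*\right]\le2\lambda_0S .$$

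Under Assumption 2, $D\ge\frac12(\Gamma-1)\kappa|\Delta|\min(|\Delta|,\kappa)$. This is at least $c\Delta^2$ because $|\Delta|\le M$. Since $e\omega\ge\underline e/\Gamma$, the last claim follows. ∎

With the true weights the bias is $-S\le0$, which is safe for a lower bound. However, regressing $\mathbf 1\{Y\le\hat\theta(X)\}$ on $X$ among the treated recovers $\nu^*$ rather than $\nu$. With the resulting weights $\omega^*$, the bias is
$$\mathbb E\left[\frac{1-e}{\nu^*}\int_\theta^{\hat\theta}\{\nu^*-w_X(t)\}\,dt\right]\ge0 .$$

### 2.2 Tilted balancing weights

To restore the safe sign, fix a tilt $\lambda\ge1$ and define the observable residual
$$R=1-Z-W\hat\omega(X)-\lambda Z\psi_{\hat\theta(X)}(Y).$$
The population version of our weights is
$$\bar\omega=\hat\omega+u^\top A^{-1}v,\qquad A=I+\mathbb E[Wuu^\top],\qquad v=\mathbb E[Ru].\tag{5}$$

Let $\Pi f=u^\top A^{-1}\mathbb E[Wuf]$ be the ridge projection onto the dictionary. It is self-adjoint for $\langle\cdot,\cdot\rangle$ and satisfies $0\preceq\Pi\preceq I$. By (3),
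$$\bar\omega=\hat\omega+\Pi g,\qquad g=\omega^*-\lambda h-\hat\omega .$$

**Lemma 2.2.** *Let Assumption 1 hold and put $\mathcal B=\mathbb E[T(V;\hat\theta,\bar\omega)]-\mu$. Then*
$$\|\bar\omega-\omega\|+\|(I-\Pi)g\|\le C(\lambda\delta+\varepsilon),\qquad|\mathcal B|\le C\delta(\lambda\delta+\varepsilon).$$
*If $\lambda\ge\lambda_0$, then also $\mathcal B\le C\delta\varepsilon-S/2$.*

*Proof.* For every $f$,
$$\|(I-\Pi)f\|_W^2\le\langle f,(I-\Pi)f\rangle=\min_\beta\left\{\|f-u^\top\beta\|_W^2+|\beta|^2\right\}.$$
Therefore $\|(I-\Pi)(\omega-\hat\omega)\|_W\le\sqrt\Gamma\,\varepsilon$. We have $g=(\omega^*-\omega)-\lambda h+(\omega-\hat\omega)$, and so
$$\bar\omega-\omega=\Pi(\omega^*-\omega)-\lambda\Pi h-(I-\Pi)(\omega-\hat\omega).$$
Both $\|h\|_W$ and $\|\omega^*-\omega\|_W$ are at most $C\delta$. Together with (4), this gives the first two bounds.

For the last, (4), Cauchy–Schwarz and Lemma 2.1 give
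$$\mathcal B\le\sqrt{2\lambda_0S\,\langle h,\Pi h\rangle}-\lambda\langle h,\Pi h\rangle+C\delta\varepsilon-S .$$
The square root is at most $\lambda_0\langle h,\Pi h\rangle+S/2$. ∎

## 3 Bounds on the Average Treatment Effect

### 3.1 Estimation procedure

A large dictionary does not let us estimate $\bar\omega$ at rate $n^{-1/4}$. By (4), though, the error matters for the bias only through its inner product with the single function $h$. We therefore solve (5) by an iteration that is accurate in each fixed direction.

Split the sample into $K\ge3$ nearly equal folds $\mathcal I_1,\dots,\mathcal I_K$, with $K$ fixed and indices taken modulo $K$. For each $k$:

1. Using the data outside $\mathcal I_k\cup\mathcal I_{k+1}$, obtain $\hat\theta_k$, $\hat\omega_k$ and $u_k$ by any method. These determine $W$, $R$, and the errors $\delta_k,\varepsilon_k$ of (2).
2. Let $m=\lceil\log n\rceil$. Take disjoint batches $0,\dots,m$ of size $\ell=\lfloor|\mathcal I_{k+1}|/(m+1)\rfloor$ from $\mathcal I_{k+1}$. Let $\hat A_j,\hat v_j$ be the versions of $A,v$ that average over batch $j$.
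3. Starting from $\beta_0=0$, compute
$$\beta_j=\beta_{j-1}+\hat A_0^{-1}(\hat v_j-\hat A_j\beta_{j-1}),\qquad j=1,\dots,m,\tag{6}$$
and set $\tilde\omega_k=\hat\omega_k+u_k^\top\beta_m$.
4. For $i\in\mathcal I_k$, set $\hat T_i=T(V_i;\hat\theta_k,\tilde\omega_k)$.

Let $\hat\mu$ and $\hat\sigma^2$ be the empirical mean and variance of $\hat T_1,\dots,\hat T_n$.

### 3.2 Asymptotic properties and inference

We limit the dictionary through its leverage.

**Assumption 3.** We have $p\le n^M$ and $\sup_xu(x)^\top(I+\mathbb E[Zuu^\top])^{-1}u(x)\le L_n$, where $L_n\ge1$ and $L_n\log^2n/n\to0$.

The leverage bound holds for every covariate distribution if $\sup_x|u(x)|^2\le L_n$. Write $T=T(V;\theta,\omega)$ and $\sigma^2=\operatorname{Var}(T)$, which is the asymptotic variance in [1].

**Theorem 3.1.** *Suppose that Assumptions 1 and 3 hold and $\varepsilon_k=o_P(1)$ for each $k$, and that $1\le\lambda\le\sqrt{\log n}$. Then, for every fixed $z$,*
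$$\hat\mu-z\hat\sigma/\sqrt n=\mu+O_P\Big(n^{-1/2}+\max_k\delta_k(\lambda\delta_k+\varepsilon_k)\Big).\tag{7}$$

*(a) If $\delta_k(\lambda\delta_k+\varepsilon_k)=o_P(n^{-1/2})$ for each $k$, then $\hat\mu=\mathbb P_nT+o_P(n^{-1/2})$, $\hat\sigma-\sigma=o_P(1)$, and*
$$\sqrt n(\hat\mu-\mu)/\hat\sigma\xrightarrow{d}N(0,1).$$

*(b) If Assumption 2 holds, $\lambda\ge\lambda_0$, and*
$$\varepsilon_k\min(\varepsilon_k,\delta_k)=o_P(n^{-1/2})\quad\text{for each }k,\tag{8}$$
*then $\hat\mu-z\hat\sigma/\sqrt n\le\mathbb P_nT-z\sigma/\sqrt n+o_P(n^{-1/2})$ for every fixed $z$. In particular,*
$$\liminf_{n\to\infty}P\left(\hat\mu-z_{1-\alpha}\hat\sigma/\sqrt n\le\mu\right)\ge1-\alpha .$$

The proof is in Appendix A.

To compare with [1], take $\lambda$ constant and $\hat\omega=(1-\hat e)/(\hat e\hat\nu)$, with $\hat e,\hat\nu$ bounded away from zero. Then $\varepsilon\le C(\|\hat e-e\|+\|\hat\nu-\nu\|)$. So the rate conditions of [1], and their product form, imply the condition in (a).

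Condition (8) holds whenever $\varepsilon_k=o_P(n^{-1/4})$, even if $\hat\theta_k$ has no limit. The choice $\lambda=\sqrt{\log n}$ requires no knowledge of $B$ or $\underline e$, and costs only a logarithmic factor in (a).

For the ATE, write $\mu[Y,Z]$ for the bound above. The bounds of [1] are
$$\tau^-=\mu[Y,Z]+\mu[-Y,1-Z],\qquad\tau^+=-\mu[-Y,Z]-\mu[Y,1-Z].$$
Combine the fitted scores in the same way, using common folds. Let $\hat\tau^\pm$ and $\hat\sigma_\pm$ be their empirical means and standard deviations.

**Corollary 3.1.** *Suppose selection bias is at most $\Gamma$, and each of the four problems satisfies the hypotheses of Theorem 3.1(a) or of Theorem 3.1(b). Then*
$$\liminf_{n\to\infty}P\left(\hat\tau^--z_{1-\alpha/2}\frac{\hat\sigma_-}{\sqrt n}\le\tau\le\hat\tau^++z_{1-\alpha/2}\frac{\hat\sigma_+}{\sqrt n}\right)\ge1-\alpha .$$

### 3.3 Construction of the dictionary

Let $\mathcal X=[0,1]^d$. Partition it into dyadic cubes $Q$ of side $2^{-j}$, with lower corners $x_Q$. Let the vector $\phi_j(x)$ list the functions $\mathbf 1\{x\in Q\}\{2^j(x-x_Q)\}^\iota$, over these cubes and all multi-indices $\iota$ of total degree below $d/2$.

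Given any propensity estimate $\hat e$ with values in $[1/M,1]$, set
$$u=\frac{\sqrt n}{\log^2n}\left(\hat\omega,\ \frac{1-\hat e}{\hat e},\ \phi_0,\dots,\phi_J\right),\qquad J=\left\lceil\frac{\log_2n}{d}\right\rceil.\tag{9}$$
For a general $\mathcal X$, keep only the first two coordinates.

Let $\mathcal H^s(M)$ be the Hölder ball of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and whose top-order derivatives are $(s-\lceil s\rceil+1)$-Hölder with constant $M$.

**Proposition 3.1.** *Let Assumption 1 hold. For every covariate distribution, the dictionary (9) satisfies Assumption 3. Moreover:*

*(a) If $\omega\in\mathcal H^s(M)$ with $0<s<d/2$, then $\varepsilon\le Cn^{-s/d}\log^2n$.*

*(b) If $\nu$ is constant, then $\varepsilon\le C(\|\hat e-e\|+n^{-1/2}\log^2n)$.*

The proof is in Appendix B.

By (a) and the nesting of Hölder classes, any smoothness $s>d/4$ of $\omega$ gives $\varepsilon=o(n^{-1/4})$. The procedure does not use $s$. Theorem 3.1 then gives the normal limit when $\lambda\delta_k^2=o_P(n^{-1/2})$. Under Assumption 2 and with $\lambda\ge\lambda_0$, it gives coverage for every $\hat\theta$ with bounded error.

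Smoothness of $\omega$ implies nothing about the smoothness of $\theta$, because $\nu$ is unchanged by covariate-dependent shifts and positive rescalings of $Y$. In particular, $\nu$ is constant when the treated outcomes follow a location-scale model, whatever its noise law and its location and scale functions. In such a model, by (b), the only rate needed for coverage is $\|\hat e-e\|=o_P(n^{-1/4})$, in any dimension.

### 3.4 Optimality of the coverage conditions

Coverage alone can be had by making the interval wide, so we also require accuracy at one simple law. Under $Q_\circ$, let $Z\sim\mathrm{Bernoulli}(1/2)$ and $Y\sim\mathrm{Uniform}[0,1]$ be independent. Let $P_\circ=\mathrm{Uniform}[0,1]^d\otimes Q_\circ$. Its parameters $\theta_\circ,\omega_\circ,\mu_\circ,\sigma_\circ$ are constants.

Fix $\alpha\in(0,1)$. A lower confidence limit $\underline\mu_n$ is:

- *honest* over $\mathcal P_n$ if $\limsup_n\sup_{P\in\mathcal P_n}P(\underline\mu_n>\mu(P))\le\alpha$;
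- *efficient* at $P_\circ$ if $\sqrt n(\underline\mu_n-\mu_\circ)/\sigma_\circ\xrightarrow{d}N(-z_{1-\alpha},1)$ under $P_\circ$.

Let $\mathcal P$ consist of the laws with $X\in[0,1]^d$ and $Y\in[0,1]$ that satisfy Assumption 1(a)–(c) with $\underline e=1/4$ and $B=M=2$. When $\Gamma>1$, we also require Assumption 2 with a sufficiently small $\kappa=\kappa(\Gamma)$.

**Theorem 3.2.**

*(a) Let $\varepsilon_n,\delta_n\in(0,1]$. Suppose some limit is efficient at $P_\circ$ and honest over*
$$\{P\in\mathcal P:\|\omega-\omega_\circ\|\le\varepsilon_n,\ \|\theta-\theta_\circ\|\le\delta_n\}.$$
*Then $\varepsilon_n\min(\varepsilon_n,\delta_n)=o(n^{-1/2})$. If $\Gamma=1$, then in fact $\varepsilon_n\delta_n=o(n^{-1/2})$.*

*(b) If $s\le d/4$, no limit is both efficient at $P_\circ$ and honest over $\{P\in\mathcal P:\omega\in\mathcal H^s(2)\}$, even if $X$ is known to be uniform.*

*(c) If $\Gamma=1$ and $s\le d/3$, no limit is both honest over $\{P\in\mathcal P:\omega\in\mathcal H^s(2)\}$ and efficient along $G_n\otimes Q_\circ$ for every sequence of covariate laws $G_n$.*

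The proof is in Appendix C.

For $\Gamma>1$, our limit with $\hat\theta=\theta_\circ$ and $\hat\omega=\omega_\circ$ is efficient along every sequence $G_n\otimes Q_\circ$. It is honest over the class in (a) whenever $\varepsilon_n\to0$ and the stated condition holds. With the dictionary (9), it is honest over the Hölder class whenever $s>d/4$. Thus (8) and the threshold $d/4$ are sharp. Part (a) with $\delta_n=1$, and part (c), show that neither guarantee extends to $\Gamma=1$.

**Remark.** For $\Gamma>1$, a centered normal limit does require $\delta=o(n^{-1/4})$, even if $\omega$ is known. Let $e=1/2$, and let $X$ be uniform over $n^3$ cells. In cell $j$ let $Y\sim N(m_j,1-t)$, with $m_j$ i.i.d. $N(0,t)$ and $t=cn^{-1/2}$. Unless two observations share a cell, which has probability at most $1/n$, the sample has the same law as when $t=0$.

The weight $\omega$ does not depend on $t$, and $\theta$ moves by order $\sqrt t$ in $L^2$. But $\mu=\bar m+\vartheta\sqrt{1-t}/2$, where $\bar m$ is the average of the $m_j$ and $\vartheta<0$ is the standard normal expectile. So $\mu$ moves by order $n^{-1/2}$.

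## 4 Discussion

When $\Gamma>1$, the expected score (1) at the true weights is concave in $\theta$. This nonlinearity is why the estimator of [1] is not doubly robust. With tilted weights it becomes useful: an error in the outcome model lowers the bound quadratically, which offsets its interaction with the error in the weights.

The results have several limits. With an inconsistent $\hat\theta$, the interval is conservative, by an amount bounded in (7). Assumption 2 excludes discrete outcomes, and the constant in the quadratic term vanishes as $\Gamma\downarrow1$. We target the same bounds $\tau^\pm$ as [1], and do not address whether a difference of arm-wise bounds is sharp for the ATE. Finally, the guarantees are asymptotic, and we have not studied the procedure numerically.

## Appendix A. Proofs for the estimator

### A.1 Error of the fitted weights

Fix a fold, drop its index, and put $r=\delta^2+\delta\varepsilon+n^{-1/2}$. We will use the inequality
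$$\frac{\delta\log n}{\sqrt n}\le\frac{\delta^2}{\log n}+\frac{\log^3n}{n}=o(r).\tag{10}$$

**Lemma A.1.** *Under Assumptions 1 and 3, with $1\le\lambda\le\sqrt{\log n}$, we have $\|\tilde\omega-\bar\omega\|=o_P(1)$ and $\langle h,\tilde\omega-\bar\omega\rangle=o_P(r)$.*

*Proof.* Condition on the data used in step 1 of the procedure. Since $\ell\asymp n/\log n$, Assumption 3 gives $\lambda^2L_n/\ell\to0$. Let $\tilde u=A^{-1/2}u$. Because $W\ge Z$,
$$|\tilde u|^2\le L_n,\qquad\mathbb E[W\tilde u\tilde u^\top]\preceq I,\qquad\mathbb E[\tilde u\tilde u^\top]\preceq I/\underline e .\tag{11}$$

*Step 1: the preconditioner.* We use the matrix Chernoff inequality [21, Theorem 1.1]. If $\ell$ i.i.d. positive semidefinite $p\times p$ matrices have mean $I$ and operator norm at most $L$, their average is within $t\in(0,1)$ of $I$ in operator norm, except with probability at most $2p\exp\{-\ell t^2/(3L)\}$.

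Apply this to $A^{-1}+W\tilde u\tilde u^\top$, with $L=1+\Gamma L_n$ and $t=1/5$. By Assumption 3, with probability tending to one the symmetric matrix $H=A^{1/2}\hat A_0^{-1}A^{1/2}$ satisfies $\|I-H\|_{\rm op}\le1/4$. Condition also on batch $0$, and work on this event.

*Step 2: the recursion.* Let $\eta_j=A^{1/2}(\beta_j-A^{-1}v)$. Then (6) reads
$$\eta_j=(I-H)\eta_{j-1}+H\zeta_j,$$
where $\zeta_j$ is the average of $\tilde u\,(R-Wu^\top\beta_{j-1})$ over batch $j$, centered given the earlier batches. Decompose
$$R-Wu^\top\beta_{j-1}=(R-Wg)+W(I-\Pi)g-W\tilde u^\top\eta_{j-1}.$$

Assumption 1 gives $|g|\le C\lambda$ and $\mathbb E[(R-Wg)^2\mid X]\le C\lambda^2$. By Lemma 2.2, $\rho=\|(I-\Pi)g\|$ satisfies $\rho\le C(\lambda\delta+\varepsilon)\le C\lambda$.

Let $s_j=\|\mathbb E[\eta_j\eta_j^\top]\|_{\rm op}$ and $t_j=\mathbb E|\eta_j|^2$. Batch $j$ is independent of $\eta_{j-1}$, and $\mathbb E(\tilde u(x)^\top\eta_{j-1})^2\le L_ns_{j-1}$ for each $x$. Bounding the three terms of the decomposition with (11) gives, for every unit vector $a$,
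$$\mathbb E(a^\top\zeta_j)^2\le\frac C\ell\left(\lambda^2+L_n\rho^2+L_ns_{j-1}\right),\qquad\mathbb E|\zeta_j|^2\le\frac{CL_n}\ell\left(\lambda^2+t_{j-1}\right).$$

Cross terms between $\eta_{j-1}$ and $\zeta_j$ have mean zero, and $L_n/\ell\to0$. So for large $n$,
$$s_j\le\frac{s_{j-1}}8+\frac{C(\lambda^2+L_n\rho^2)}\ell,\qquad t_j\le\frac{t_{j-1}}8+\frac{C\lambda^2L_n}\ell .$$
Now $s_0=t_0=\langle g,\Pi g\rangle\le C\lambda^2$ and $8^{-m}\le n^{-2}$. Hence
$$s_m\le C(\lambda^2+L_n\rho^2)/\ell,\qquad t_m\le C\lambda^2L_n/\ell\to0 .$$

*Step 3: conclusion.* We have $\tilde\omega-\bar\omega=\tilde u^\top\eta_m$, so $\|\tilde\omega-\bar\omega\|\le C|\eta_m|=o_P(1)$.

Also $\langle h,\tilde\omega-\bar\omega\rangle=\mathbb E[Wh\tilde u]^\top\eta_m$. The fixed vector $\mathbb E[Wh\tilde u]$ has squared length $\langle h,\Pi h\rangle\le C\delta^2$. The conditional root mean square of the inner product is therefore at most
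$$C\delta\sqrt{s_m}\le C\frac{\delta\log n}{\sqrt n}+C\lambda\sqrt{L_n/\ell}\;\delta(\delta+\varepsilon).$$
This is $o(r)$ by (10), and Markov's inequality completes the proof. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.1

*The true score.* The expectile is a weighted mean of $Y$ with weights in $[1,\Gamma]$, so $|\theta(x)|\le\Gamma\int|y|\,dF_x$. Hence $\mathbb E|T|^q\le C$.

Given $X$ and $Z=1$, the score $T$ increases in $Y$ with slope at least one. A law with density at most $B$ has variance at least $1/(12B^2)$, so $\sigma^2\ge\underline e/(12B^2)$. Lyapunov's theorem gives $\sqrt n(\mathbb P_nT-\mu)/\sigma\xrightarrow{d}N(0,1)$. By uniform integrability, the empirical standard deviation of $T$ is $\sigma+o_P(1)$.

*The fitted score.* Let $D_k=T(\cdot\,;\hat\theta_k,\tilde\omega_k)-T$. Then
$$D_k=(1-Z)(\hat\theta_k-\theta)+Z\omega\{\psi_{\hat\theta_k}(Y)-\psi_\theta(Y)\}+Z(\tilde\omega_k-\omega)\psi_{\hat\theta_k}(Y).$$
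The function $\psi_t$ is $\Gamma$-Lipschitz in $t$, and $\mathbb E[Z\psi_{\hat\theta_k}(Y)^2\mid X]\le C$. Lemmas 2.2 and A.1 and the hypothesis $\varepsilon_k=o_P(1)$ thus give $\|D_k\|\le C\lambda\delta_k+o_P(1)$. By (10), $\|D_k\|/\sqrt n=o_P(r_k)$.

The function $D_k$ is built without the fold $\mathcal I_k$. Conditioning on the other folds, we obtain three facts:

- The mean of $D_k$ is $\mathcal B_k+o_P(r_k)$, by (4) and Lemma A.1.
- Its average over $\mathcal I_k$ differs from its mean by $O_P(\|D_k\|/\sqrt n)$.
- Its root mean square over $\mathcal I_k$ is $O_P(\|D_k\|)$.

The third fact and the triangle inequality give $|\hat\sigma-\sigma|=O_P(\max_k\|D_k\|)+o_P(1)$. Altogether, for fixed $z$,
$$\hat\mu-\frac{z\hat\sigma}{\sqrt n}=\mathbb P_nT-\frac{z\sigma}{\sqrt n}+\sum_{k=1}^K\frac{|\mathcal I_k|}{n}\left\{\mathcal B_k+o_P(r_k)\right\}.\tag{12}$$

The bound $|\mathcal B_k|\le C\delta_k(\lambda\delta_k+\varepsilon_k)$ now proves (7). Under the hypothesis of (a), each term in braces is $o_P(n^{-1/2})$. Also $\lambda\delta_k=o_P(1)$, so $\hat\sigma-\sigma=o_P(1)$. This proves (a).

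Under the hypotheses of (b), Lemmas 2.1 and 2.2 give $\mathcal B_k\le C\delta_k\varepsilon_k-c\delta_k^2$. With probability tending to one, the negative term absorbs the $o_P(\delta_k^2)$ part of the remainder. Each term in braces is then at most
$$(C+1)\delta_k\varepsilon_k-\tfrac c2\delta_k^2+o_P(n^{-1/2})\le C'\varepsilon_k\min(\varepsilon_k,\delta_k)+o_P(n^{-1/2}).$$
By (8) this is $o_P(n^{-1/2})$, which proves (b).

For the corollary, each of $\tau^-$ and $-\tau^+$ is a sum of two lower bounds. The derivation of (12) applies to the summed score, with $2K$ terms in braces. Its variance is bounded below because the control-arm score is constant given $X$ and $Z=1$. Each endpoint therefore fails with limiting probability at most $\alpha/2$. Finally, $\tau^-\le\tau\le\tau^+$ by [1]. ∎

## Appendix B. Proof of Proposition 3.1

Each $\phi_j(x)$ has a bounded number of nonzero entries, all in $[0,1]$. Thus $|u|^2\le Cn/\log^3n$ and $p\le Cn$, which gives Assumption 3.

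For (a), let $f_j$ equal, on each cube $Q$ of side $2^{-j}$, the Taylor polynomial of $\omega$ at $x_Q$ of degree $\lceil s\rceil-1$. Put $f_{-1}=0$. Then $\sup|\omega-f_j|\le C2^{-js}$.

On each such cube, $f_j-f_{j-1}$ is a polynomial bounded by $C2^{-js}$. By equivalence of norms on polynomials of fixed degree, its coefficients in $\phi_j$ are also at most $C2^{-js}$. There are at most $C2^{jd}$ of them.

Summing over $j$ and adding the term $-\hat\omega$, we get $f_J-\hat\omega=u^\top\beta$ with
$$|\beta|^2\le\frac{C\log^4n}{n}\Big(1+\sum_{j\le J}2^{j(d-2s)}\Big)\le Cn^{-2s/d}\log^4n .$$
Since $\sup|\omega-f_J|\le Cn^{-s/d}$, part (a) follows.

For (b), take $\beta=n^{-1/2}\log^2n\cdot(-1,1/\nu,0,\dots,0)$. Then $\hat\omega+u^\top\beta=(1-\hat e)/(\hat e\nu)$, which is within $C\|\hat e-e\|$ of $\omega$. ∎

## Appendix C. Proof of Theorem 3.2

**Step 1: reduction to mixtures.** Suppose that for every small $t>0$, along a subsequence of $n$, there are priors on the honesty class with two properties, where $c,C$ do not depend on $t$:

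- (i) $\mu(P)\le\mu_\circ-ctn^{-1/2}$ with prior probability tending to one.
- (ii) The mixture law of the sample is within $Ct^{3/2}+o(1)$ of $P_\circ^n$ in total variation.

Consider the event $\{\underline\mu_n>\mu_\circ-ctn^{-1/2}\}$. Honesty bounds its probability under the mixture, and efficiency determines its limiting probability under $P_\circ$. Hence
$$\alpha\ge1-\Phi(z_{1-\alpha}-ct/\sigma_\circ)-Ct^{3/2},$$
which is false for small $t$.

In part (c) we may replace $P_\circ^n$ by a mixture of laws $(G\otimes Q_\circ)^n$, because convergence along every sequence $G_n$ is uniform in $G$. It remains to construct the priors.

**Step 2: a two-parameter family.** For $|a|,|b|\le1/4$, let $Q_{a,b}$ have density $1+U_{a,b}$ with respect to $Q_\circ$, where
$$U_{a,b}(y,z)=a(2z-1)+bz(2y-1).$$
Its propensity is $(1+a)/2$. Its treated outcome density is $1+r(2y-1)$ with $r=b/(1+a)$, which lies in $[2/3,4/3]$.

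By the implicit function theorem, the expectile $\vartheta(r)\in(0,1)$ is smooth in $r$. Its derivative $\vartheta'(0)$ is a positive multiple of $\operatorname{Cov}_{Q_\circ}(\psi_{\theta_\circ}(Y),Y)>0$. Every law whose conditionals given $X$ lie in this family belongs to $\mathcal P$.

The weight is a smooth function of $(a,b)$, and it depends only on $a$ when $\Gamma=1$. Also $|\vartheta(r)-\theta_\circ|\le C|b|$.

The bound at $Q_{a,b}$ is
$$\Psi(a,b)=\mathbb E_{a,b}[ZY]+\frac{1-a}2\,\vartheta\Big(\frac b{1+a}\Big).$$
The first term is affine, and so is $\Psi(\cdot,0)$. Taylor expansion gives
$$\Psi(a,b)+\Psi(-a,-b)-2\mu_\circ=-2\vartheta'(0)ab+\tfrac12\vartheta''(0)b^2+O\big(|b|(|a|+|b|)^2\big).$$
So there is a small $\gamma>0$ such that, for $0\le b\le\gamma a$ and $a\le\gamma$,
$$\Psi(a,b)+\Psi(-a,-b)-2\mu_\circ\le-c\,ab .\tag{13}$$
When $\Gamma=1$, we have $\Psi(a,b)=\frac12+\frac b{6(1+a)}$, and (13) holds for all $a,b\in[0,1/4]$.

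**Step 3: parts (a) and (b).** Fix a smooth $\varphi$ with compact support in $(0,1)^d$ and maximum $1$, which is odd under $x_1\mapsto1-x_1$. Divide the unit cube into $N$ congruent cubes, and let $\varphi_j$ be the rescaled copy of $\varphi$ on the $j$th.

For independent uniform signs $\xi_j$, put $\varphi_\xi=\sum_j\xi_j\varphi_j$. Under $P_\xi$, let $X$ be uniform and $(Y,Z)\mid X\sim Q_{a\varphi_\xi(X),\,b\varphi_\xi(X)}$. For $(a,b)$ in the range of (13), oddness gives $\mu(P_\xi)\le\mu_\circ-c\,ab$ for every $\xi$.

Let $\rho=\mathbb E_{Q_\circ}[U_{a,b}^2]\int\varphi^2\le a^2+b^2$, and let $\xi'$ be an independent copy of $\xi$. The $\chi^2$ divergence of the mixture from $P_\circ^n$ satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac\rho N\sum_j\xi_j\xi_j'\Big)^n\le\exp\Big(\frac{n^2\rho^2}{2N}\Big).\tag{14}$$

For (a), take $N\ge n^3$, $a=c_0\varepsilon_n$ and $b=\gamma c_0\min(\varepsilon_n,\delta_n)$. When $\Gamma=1$, take $b=c_0\delta_n$ instead. For small $c_0$, every $P_\xi$ lies in the class, and $\chi^2\to0$. If the conclusion of (a) fails, then $\sqrt n\,ab$ is bounded away from zero along a subsequence. Properties (i) and (ii) then hold for all small $t$.

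For (b), take $a=t^{1/2}n^{-1/4}$, $b=\gamma a$ and $N\asymp n/t$. The derivatives of $\omega-\omega_\circ$ of order $i$ are $O(aN^{i/d})$. By interpolation, its Hölder norm is $O(aN^{s/d})=O(t^{1/4})$. Since $\omega_\circ\le1$, we have $\omega\in\mathcal H^s(2)$ for small $t$. Now $ab=\gamma tn^{-1/2}$ gives (i), and (14) gives $\chi^2\le Ct^3$, hence (ii).

**Step 4: part (c).** Let $\Gamma=1$, $a=tn^{-1/2}$, $b=1/4$, $N\asymp(n/t)^{3/2}$ and $\pi=n/N$. Choose points $x_j$ with $\varphi_j(x_j)=1$.

Independently declare each point *heavy* with probability $\pi$, giving it mass $1$. Otherwise declare it *light*, giving it mass $\pi$. Let $G$ be the normalized mass distribution. The heavy and light points each have total mass $n(1+o_P(1))$ before normalization.

The null law is $G\otimes Q_\circ$. The alternative has $X\sim G$ and the conditionals of Step 3, with $\xi_j$ reset to zero at heavy points. The Hölder norm of $\omega-\omega_\circ$ is $O(aN^{1/3})=O(t^{1/2})$, so the alternative lies in the class for small $t$. Moreover,
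$$\mu-\mu_\circ=\sum_{j\text{ light}}G(x_j)\frac{\xi_jb-ab}{6(1-a^2)}=-\frac{ab}{12}(1+o_P(1))+O_P(N^{-1/2}),$$
which gives (i).

For (ii), draw at each point a Poisson number of observations, with mean equal to its unnormalized mass. With probability tending to one there are at least $n$ observations in total. A random ordered selection of $n$ of them is then an i.i.d. sample from the law in question. It thus suffices to compare the two Poisson mixtures, each of which is a product over the points.

At one point, use the dominating measure $\sum_{i\ge0}Q_\circ^{\otimes i}/i!$. The null density is at least $\pi\exp(-1)$, from the heavy component. On configurations of $i$ observations $o_1,\dots,o_i$, the alternative density differs from it by
$$(1-\pi)\exp(-\pi)\,\pi^i\Big\{\tfrac12\prod_{l\le i}(1+U_{a,b}(o_l))+\tfrac12\prod_{l\le i}(1-U_{a,b}(o_l))-1\Big\}.$$
This vanishes for $i\le1$, and is at most $(2\pi)^i$ in absolute value for $i\ge2$.

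The $\chi^2$ divergence at one point is therefore at most $C\sum_{i\ge2}(2\pi)^{2i}/(\pi\,i!)\le C\pi^3$. Over all points it is at most $\exp(CN\pi^3)-1\le Ct^3$. This gives (ii) and completes the proof. ∎
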